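# A Sharp Berry–Esseen Theorem for Strategic A/B Testing via the Weighted Two-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhao, Wan, Wang and Yan approximate their weighted two-armed bandit statistic by a bandit distribution, with error $O(\sigma/((1-\lambda)\sqrt n))$ for a fixed test function. This error does not vanish at the weight $\lambda$ that their algorithm uses. We prove a strategic central limit theorem that holds for every weight and conditionally on every data set. Its error, in Kolmogorov distance, is linear in the empirical Lyapunov ratio and is of optimal order. For i.i.d. rewards we obtain an explicit two-parameter family of limit laws. With three moments, rejection probabilities are approximated at rate $n^{-1/2}$, uniformly over all nonnegative treatment effects. We also determine the joint law of the permuted statistics, and with it the asymptotic size and power of the permuted test.

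## 1 Introduction

**Background and Motivation.** In an A/B test, one observes rewards $R_1,\dots,R_n$ whose mean $\mu$ is the average treatment effect, and tests $\mu\le0$ against $\mu>0$. The weighted two-armed bandit (WTAB) test of Zhang et al. [1] adds the rewards with adaptively chosen signs. Its permuted version (PWTAB) repeats this over random orderings and combines the $p$-values. Both rest on a strategic central limit theorem (SCLT) with a rate, [1, Theorem 4.1].

**Goal.** We seek the law of the statistic as it is actually computed, with estimated mean and variance and a data-dependent weight, together with an error bound of the best possible order.

**Challenge.** Two features put this beyond the existing SCLT.

- **Large weights.** The recommended weight makes the error term of [1] a constant. The sample mean, which enters every increment, then changes the limit law.
- **Shared data.** All permuted statistics use the same sample, so their marginal law does not determine the level of the combined test.

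**Contributions.**

- **Methodologically**, we condition on the data and treat the statistic as a reflected random-permutation bridge. No independence or model assumption on the rewards is needed.
- **Theoretically**, we prove a Berry–Esseen bound of optimal order for this bridge (Theorem 4.1). We deduce an SCLT whose error vanishes at the recommended weight (Theorem 4.2). Corollary 4.3 shows that the bandit distribution itself is wrong by a constant there, and that both tests have less local power than the one-sided $z$-test of equal size.

## 2 Preliminaries and Related Work

Throughout, $C$ and $c_0$ are positive absolute constants that may change from line to line, and subscripts on $C$ show dependence on parameters. We write $d_K$ for Kolmogorov distance. The variable $N$ is standard normal, with distribution function $\Phi$, density $\phi$ and quantiles $z_p$.

### 2.1 Berry–Esseen bounds for sums and maxima

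For the maximum of a centred i.i.d. random walk, the rate $n^{-1/2}$ goes back to Nagaev [6]. Denisov, Tarasov and Wachtel [7] give recent refinements and review the work of Aleshkyavichene, Mogulskii, and Siegmund and Yuh.

For sampling without replacement, the classical limit theory is due to Rosén [8]. Bolthausen [9] obtained the optimal bound for a single sum. Shorack [10] gave embeddings of the whole process, and Decreusefond and Jacquet [11] give functional rates for conditioned walks. We know of no earlier bound that is linear in the Lyapunov ratio for the maximum or the reflection of a permutation bridge.

Our proof borrows two devices from Bolthausen: measuring time by the remaining variance [12], and a recursive inequality for the best constant [9]. It also uses the classical exponential martingale of the Brownian bridge.

For Student's statistic we use two published results.

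**Chen–Shao [13, Theorem 2.1].** Let $W=\sum g_i$, where the $g_i$ are centred functions of independent variables $R_i$ and $\sum Eg_i^2=1$. Let $\Delta$ be a function of all the $R_i$, and let $\Delta_i$ be a function of those other than $R_i$. Then

$$d_K(W+\Delta,N)\le 6.1\sum_i E|g_i|^3+E|W\Delta|+\sum_iE|g_i(\Delta-\Delta_i)|.\tag{1}$$

**Bentkus–Götze [14].** Student's statistic $Z$ of $n$ centred i.i.d. variables with variance $\sigma^2$ satisfies $d_K(Z,N)\le CE|R_1|^3/(\sigma^3\sqrt n)$.

### 2.2 Two-armed bandit framework

Let $n\ge2$, and let $\bar R$ and $\hat\sigma^2=\sum(R_i-\bar R)^2/(n-1)$ be the sample mean and variance. For $\lambda\in[0,1)$ put

$$\xi_i=\frac{\lambda}{1-\lambda}\frac{\bar R}{n}+\frac{R_i}{\sqrt n\,\hat\sigma}.$$

Set $T_0=0$ and $T_k=T_{k-1}\pm\xi_k$. The first sign is a fair coin toss. Later signs are $+$ when $T_{k-1}\ge0$ and $-$ otherwise. The WTAB statistic is $T=T_n$, and the test rejects when $|T|>z_{1-\alpha/2}$. We use the full-sample mean, as in the definition in [1]. The appendix of [1] writes $\bar R_m$ in the $m$th increment; a running-mean variant is not treated here.

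The SCLT and the bandit distribution come from [2, 3]. Further tests built on them appear in [4, 5]. For i.i.d. rewards with mean $\mu$ and variance $\sigma^2$, put $\omega_n=\lambda\mu/(1-\lambda)+\sqrt n\mu/\sigma$ and $\sigma_0^2=1+\mu^2/\sigma^2$. The bandit variable $\eta_n$ of [1] is symmetric, with

$$P(|\eta_n|>x)=\Phi\Big(\frac{\omega_n-x}{\sigma_0}\Big)+e^{2\omega_nx/\sigma_0^2}\,\Phi\Big(-\frac{\omega_n+x}{\sigma_0}\Big).\tag{2}$$

Let $\varphi$ be even, bounded, continuous, and monotone on $(0,\infty)$. Then [1, Theorem 4.1] asserts

$$E|\varphi(T)-\varphi(\eta_n)|=O\Big(\frac{\sigma}{(1-\lambda)\sqrt n}\Big).\tag{3}$$

The proof there compares expectations for a smoothed $\varphi$. It uses bounded rewards, and its constants depend on the smoothing and on $\omega_n$. Our proofs do not rely on (3).

## 3 Method

### 3.1 WTAB as a reflected bridge

The sign rule gives

$$|T_k|=\big|\,|T_{k-1}|+\xi_k\big|,\tag{4}$$

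which is the classical reflected random walk [15]. Define

$$y_i=\frac{R_i-\bar R}{\sqrt n\,\hat\sigma},\qquad Z=\frac{\sqrt n\bar R}{\hat\sigma},\qquad a=Z+\frac{\lambda\bar R}{1-\lambda},\qquad \hat L=\sum_i|y_i|^3 .$$

Then $\xi_i=y_i+a/n$, so the increments sum to $a$ in every order. If $\hat\sigma=0$, we set $T=Z=a=0$ and $\hat L=1$.

This suggests comparing $|T|$ with the endpoint of a reflected Brownian bridge from $0$ to $a$. That endpoint has the well-known law of the bridge's maximum. With $\mathcal E$ a standard exponential variable, it can be written as

$$Q(a,\mathcal E)=\tfrac12\big(a+\sqrt{a^2+2\mathcal E}\big),\qquad P(Q(a,\mathcal E)>x)=\psi_x(a):=e^{-2x(x-a)_+},\quad x\ge0 .$$

We consider both tunings of the weight in [1].

- **Fixed weight.** Here $\lambda$ is deterministic and may depend on $n$. Put $\tau=\lambda\sigma/((1-\lambda)\sqrt n)$.
- **Threshold weight** (Algorithm 1 of [1]). Here $\tau\ge0$ is given and $\lambda=\tau\sqrt n/(\hat\sigma+\tau\sqrt n)$. The recommended value is $\tau=0.03$.

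Write $\kappa=1+\tau$, $h=\sqrt n\mu/\sigma$ and $A=\kappa(h+N)$. Completing the square gives

$$G_{h,\tau}(x):=E\psi_x(A)=\Phi\Big(h-\frac x\kappa\Big)+e^{2\kappa hx+2(\kappa^2-1)x^2}\,\Phi\Big(\frac x\kappa-2\kappa x-h\Big).\tag{5}$$

For $\tau=0$, this is (2) with $\omega_n=h$ and $\sigma_0=1$.

### 3.2 Permuted WTAB

Let $T^{(1)},\dots,T^{(B)}$ be the statistics computed from $B$ independent uniform reorderings. PWTAB applies the Cauchy combination [16] to their $p$-values. It therefore rejects when $\Psi_B(|T^{(1)}|,\dots,|T^{(B)}|)=1$, where

$$\Psi_B(t_1,\dots,t_B)=\mathbf 1\Big\{\frac1B\sum_{i=1}^B\cot\big(2\pi\Phi(-t_i)\big)>\cot(\pi\alpha)\Big\}.$$

This function is nondecreasing in each coordinate, and $B=1$ gives WTAB. Let $\mathcal E_1,\dots,\mathcal E_B$ be i.i.d. standard exponentials independent of $A$. Put $Q_i=Q(A,\mathcal E_i)$ and $\Pi_B(h)=E\Psi_B(Q_1,\dots,Q_B)$.

## 4 Theoretical Properties

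The first theorem concerns a fixed data set. We write $P_*$ for probability over a uniform reordering.

**Theorem 4.1 (Conditional SCLT).** *Let $R_1,\dots,R_n$ be real numbers, not all equal, and let $\lambda\in[0,1)$.*

*(i) (**Berry–Esseen bound**)*

$$\sup_{x\ge0}\big|P_*(|T|>x)-e^{-2x(x-a)_+}\big|\le C(1+|a|)\,\hat L .$$

*(ii) (**Uniformity in the drift**) For $x>0$, $M\ge1$ and every $a\ge-M\sqrt n$,*

$$\big|P_*(|T|>x)-e^{-2x(x-a)_+}\big|\le C_{x,M}\,\hat L .$$

Example 5.1 shows that the order $(1+|a|)\hat L$ is attained for every weight.

For i.i.d. rewards with variance $\sigma^2>0$, put

$$\ell_3=\frac{E|R_1-\mu|^3}{\sigma^3\sqrt n},\qquad \ell_4=\frac{\{E(R_1-\mu)^4\}^{1/2}}{\sigma^2\sqrt n}.$$

Then $n^{-1/2}\le\ell_3\le\ell_4$. In this setting $|T|$ has the same law as $|T^{(1)}|$.

**Theorem 4.2 (SCLT for every weight).** *Let the rewards be i.i.d., and use either tuning.*

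*(i) (**Joint law**) For every Borel function $\Psi:[0,\infty)^B\to[0,1]$ that is nondecreasing in each coordinate,*

$$\big|E\Psi(|T^{(1)}|,\dots,|T^{(B)}|)-E\Psi(Q_1,\dots,Q_B)\big|\le CB(1+\tau)(1+|h|)\,\ell_4 .$$

*In particular,*

$$\sup_{x\ge0}|P(|T|>x)-G_{h,\tau}(x)|\le C(1+\tau)(1+|h|)\,\ell_4 .$$

*If $\mu=0$ and the threshold weight is used, $\ell_4$ may be replaced by $\ell_3$.*

*(ii) (**Uniformity in the effect**) For $x>0$, $M\ge1$, all $\tau\le M$ and all $\mu\ge-M\sigma$,*

$$|P(|T|>x)-G_{h,\tau}(x)|\le C_{x,M}\,\ell_3 .$$

Thus, for $\tau\le1$, the error no longer contains the term of order $\tau$ present in (3). Part (ii) covers local and fixed alternatives at once.

**Corollary 4.3.** *Work in the setting of Theorem 4.2, and take $\omega_n=\kappa h$ in (2), which agrees with Section 2.2 for a fixed weight.*

*(i) (**Distance to the bandit law**) We have*

$$d_K(|T|,|\eta_n|)\le C\{\tau+(1+|h|)\ell_4\}.$$

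*If $\mu=0$ and $\tau\le1$, then also $d_K(|T|,|\eta_n|)\ge c_0\tau-C\ell_3$.*

*(ii) (**Type I error**) If $z_{1-\alpha/2}\ge1$ and $\tau>0$, then $G_{0,\tau}(z_{1-\alpha/2})>\alpha$.*

*(iii) (**Power**) The rejection probability of PWTAB is within $CB(1+\tau)(1+|h|)\ell_4$ of $\Pi_B(h)$. For all $B\ge1$, $\tau\ge0$, $\alpha\in(0,1)$ and $h>0$,*

$$\Pi_B(h)<\Phi\big(h-z_{1-\Pi_B(0)}\big).$$

*The right side is the limiting power of the one-sided $z$-test with the same size.*

**Remark 4.4.** Couple $|T|$ and $|\eta_n|$ through their quantile functions. For $\varphi$ as in (3), this gives

$$E|\varphi(T)-\varphi(\eta_n)|\le(\sup\varphi-\inf\varphi)\,d_K(|T|,|\eta_n|).$$

Corollary 4.3(i) therefore gives a bound of the form (3) for bounded $h$, uniformly over test functions of bounded oscillation and without bounded rewards. It also shows that the term $\tau$ cannot be removed while the bandit law is kept.

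**Remark 4.5.** For arbitrary random rewards, such as cross-fitted doubly robust pseudo-outcomes, the proof of Theorem 4.2 gives

$$\big|E\Psi(|T^{(1)}|,\dots,|T^{(B)}|)-E\Psi(Q_1,\dots,Q_B)\big|\le d_K(a,A)+CB\,E\min\{1,(1+|a|)\hat L\}.\tag{6}$$

With the threshold weight, $a=\kappa Z$. The limit law therefore holds whenever $Z$ converges in law to $N+h$ and $\hat L\to0$ in probability.

**Remark 4.6.** The optimality statements in [1, 4] compare sign policies under a two-tailed rejection region. Corollary 4.3(iii) makes a comparison outside that class. Asymptotically, the permuted statistics are functions of $Z$ and independent noise.

## 5 Examples

**Example 5.1 (Theorem 4.1(i) is sharp).** Take $R_i=t+\varepsilon_i$, with $\varepsilon_i\in\{-1,1\}$ and $|\bar\varepsilon|\le1/2$. Under either tuning, we can choose $t$ so that $a=\sqrt n\bar\varepsilon/\hat\sigma$. Then $\xi_i=\varepsilon_i/(\sqrt n\hat\sigma)$, and

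$$3/4\le\hat\sigma^2\le2,\qquad \hat L\le\sqrt{3/n},\qquad |a|\le\sqrt{n/3}.$$

So $|T|$ lies on a lattice of mesh at least $(2n)^{-1/2}$.

The continuous law of $Q(a,\mathcal E)$ gives mass $1-e^{-1}$ to the interval $[a_+,Q(a,1)]$. This interval has length at most $1/(1+|a|)$, so it meets at most $C\sqrt n/(1+|a|)$ open lattice cells. One of these cells has limiting mass at least $c_0(1+|a|)/\sqrt n$ and true mass zero. Hence the Kolmogorov distance is at least $c_0(1+|a|)\hat L$.

**Example 5.2 (The rate in Theorem 4.2 is sharp).** Take symmetric i.i.d. rewards $\pm1$, with $\lambda=0$ and $n$ even. When $\hat\sigma>0$, the variable $\sqrt n\hat\sigma T$ is the endpoint of a simple random walk. Thus $P(T=0)\ge c_0/\sqrt n$, while the limit has no atom.

**Example 5.3 (The recommended weight).** For $\tau=0.03$ and $\alpha=0.05$, formula (5) gives $G_{0,\tau}(1.96)\approx0.055$. The inflation of the type I error that [1] observes for large weights is therefore present at the recommended weight, and it persists as $n\to\infty$. Using $G_{0,\tau}(|T|)$ as the $p$-value removes it.

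## 6 Conclusion and Future Works

We have proved an SCLT of optimal order that covers every weight, every data set and the permuted procedure. Some questions remain open. We have not computed the absolute constants, and we do not claim that the factors $B$ and $1+|h|$ in Theorem 4.2(i) are optimal. For $\mu\ne0$, that part uses a fourth moment, which enters only through the normal approximation of $a$.

## Appendix A. Boundary crossing for a permutation bridge

In this appendix, $\xi_1,\dots,\xi_n$ are arbitrary real numbers with $\sum\xi_i^2=1$. Put $a=\sum\xi_i$ and $L=\sum|\xi_i|^3$. Then $L\ge n^{-1/2}$ and $|\xi_i|\le L^{1/3}$.

Let $X_1,\dots,X_n$ be a uniform ordering of these numbers, with filtration $\mathcal F_k$ and partial sums $S_k$. Fix $b,x\ge0$ with $x-b=a$, and put

$$d_k=b+S_k,\qquad v_k=\sum_{i>k}X_i^2 .$$

Thus $d_0=b$ and $d_n=x$. For $k<n$ and any function $f\ge0$,

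$$E[X_{k+1}\mid\mathcal F_k]=\frac{x-d_k}{n-k},\quad E[X_{k+1}^2\mid\mathcal F_k]=\frac{v_k}{n-k},\quad E[f(X_{k+1})\mid\mathcal F_k]\le\frac{\sum_if(\xi_i)}{n-k}.\tag{7}$$

For $j\in\{0,1\}$ define

$$\zeta_j=\min\{k\ge1:\ \min(d_{k-1},d_k)<j|X_k|\},\qquad \min\emptyset=\infty .$$

**Lemma A.1.** *Let $U_0=0$ and $U_k=|U_{k-1}+X_k|$. Then*

$$\{\zeta_0\le n\}\subset\{U_n>x\}\subset\{\zeta_1\le n\}.$$

*Proof.* Put $\Lambda_k=U_k-S_k$. Then $\Lambda_0=0$ and $\Lambda_k-\Lambda_{k-1}=2(U_{k-1}+X_k)_-\ge0$. Moreover, $U_n>x$ if and only if $\Lambda_n>b$.

If $d_k<0$ for some $k$, then $\Lambda_n\ge\Lambda_k\ge-S_k>b$. This proves the first inclusion.

For the second, let $k$ be the first index with $\Lambda_k>b$. Then $U_{k-1}+X_k<0$, so $U_k\le|X_k|$. Hence $d_k=b-\Lambda_k+U_k<|X_k|$. ∎

From now on, $\zeta$ denotes either $\zeta_0$ or $\zeta_1$. We will use two symmetries.

- **Reversal.** Replacing $X_k$ by $-X_{n+1-k}$ exchanges $b$ and $x$ and preserves the event $\{\zeta\le n\}$.
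- **Restart.** Given $\mathcal F_k$, on $\{k<\zeta,\ v_k>0\}$, divide the remaining increments by $\sqrt{v_k}$. This gives a problem of the same form, with parameters $d_k/\sqrt{v_k}$ and $x/\sqrt{v_k}$, and with third-moment sum at most $Lv_k^{-3/2}$.

For $\gamma\ge0$, define

$$F_k^\gamma=\begin{cases}e^{-\gamma d_k/v_k},&k<\zeta,\\ 1,&k\ge\zeta,\end{cases}$$

with the conventions $e^{-t/0}=0$ for $t>0$ and $e^{-0/0}=1$. Since $d_k\ge0$ before $\zeta$, we have $0\le F_k^\gamma\le1$. Write $F=F^{2x}$. Then $F_0=e^{-2bx}$, and $F_n=\mathbf 1\{\zeta\le n\}$ if $x>0$. The process $F$ is unchanged by the rescaling in a restart.

At a time $k<\zeta$ with $v_k>0$, write $d=d_k$, $v=v_k$ and

$$g(y)=\exp\Big(-\frac{\gamma(d+y)}{v-y^2}\Big).$$

Unless $\zeta=k+1$, we have $F_{k+1}^\gamma=g(X_{k+1})$. Direct calculation gives

$$g'(0)=-\frac\gamma vF_k^\gamma,\qquad g''(0)=\frac{\gamma^2-2\gamma d}{v^2}F_k^\gamma .$$

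By (7),

$$E\big[g'(0)X_{k+1}+\tfrac12g''(0)X_{k+1}^2\,\big|\,\mathcal F_k\big]=\gamma\Big(\frac\gamma2-x\Big)\frac{F_k^\gamma}{(n-k)v_k}.\tag{8}$$

This vanishes for $\gamma=2x$. The other values of $\gamma$ will control the time spent near the boundary.

**Lemma A.2.** *There is an absolute constant $L_0\in(0,1/8]$ with the following property. Let $\nu\le\nu_0:=\min\{k:v_k\le1/2\}$ be a stopping time, and put $\bar\gamma=\max(1,\gamma)$. If $\bar\gamma L\le L_0$, then*

$$\Big|EF_\nu^\gamma-F_0^\gamma-\gamma\Big(\frac\gamma2-x\Big)E\sum_{k<\nu\wedge\zeta}\frac{F_k^\gamma}{(n-k)v_k}\Big|\le C\bar\gamma L .\tag{9}$$

*Consequently, for every value of $L$,*

$$|EF_\nu-F_0|\le C(1+x)L.\tag{10}$$

*Proof.* Let $K\ge8$ be a constant to be fixed below. Put $L_0=1/K$ and $\epsilon=KL$. Then $\bar\gamma\epsilon\le1$ and $|\xi_i|\le1/2$. Until $K$ is fixed, no constant depends on it.

*Step 1: the Taylor remainder.* Let $k<\nu_0\wedge\zeta$. For $|y|\le1/2$ we have $1/4\le v-y^2\le1$. Put $w=\gamma(d+y)$. The first three derivatives of the exponent of $g$ are bounded by $C\bar\gamma(1+|w|)$. Hence

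$$|g^{(i)}(y)|\le C\bar\gamma^{\,i}e^{-w/2}\qquad(i\le3,\ w\ge-1).$$

Now take $y=X_{k+1}$ and put

$$\mathcal R_k=\big|F_{k+1}^\gamma-g(0)-g'(0)y-\tfrac12g''(0)y^2\big|.$$

We claim that

$$\mathcal R_k\le C\bar\gamma^3|y|^3e^{-\gamma d/4}+C\bar\gamma|y|\,\mathbf 1\{|y|>\epsilon,\ d<2|y|\}+C\bar\gamma\epsilon\,\mathbf 1\{\zeta=k+1\}.\tag{11}$$

There are three cases.

- Suppose $|y|\le d/2$. Then $\zeta>k+1$, and $w\ge\gamma d/2$ on the segment from $0$ to $y$. Taylor's formula gives the first term.
- Suppose $|y|>d/2$ and $\bar\gamma|y|\le1$. Then $\gamma d\le2$, and $-1\le w\le3$ on the segment. Taylor's formula again gives the first term. If $\zeta=k+1$, there is an additional error $|1-g(y)|\le C\gamma|y|$. It is covered by the second term when $|y|>\epsilon$, and by the third otherwise.
- Suppose $|y|>d/2$ and $\bar\gamma|y|>1$. Then $|y|>\epsilon$ and $|F_{k+1}^\gamma-g(0)|\le1\le\bar\gamma|y|$. Also $|g'(0)y|+|g''(0)|y^2\le C\bar\gamma^3|y|^3e^{-\gamma d/2}$.

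*Step 2: summation.* Define

$$\Gamma(r)=E\sum_{k<\nu_0\wedge\zeta}\frac{\mathbf 1\{d_k\le r\}}{n-k},\qquad \Gamma_*=\max\Big\{1,\ \sup_{r\ge\epsilon}\frac{\Gamma(r)}{r^2}\Big\}.$$

Since $v_k>1/2$ before $\nu_0$, (7) gives $\Gamma(\infty)\le2E\sum X_{k+1}^2=2$. In particular, $\Gamma_*$ is finite.

Next,

$$E\sum_{k<\nu_0\wedge\zeta}\frac{e^{-\gamma d_k/4}}{n-k}\le\frac{C\Gamma_*}{\bar\gamma^2}.$$

For $\gamma\le1$, this follows from $\Gamma(\infty)\le2$. For $\gamma>1$, the left side is at most $\sum_{i\ge1}e^{-(i-1)/4}\Gamma(i/\gamma)$, and $1/\gamma\ge\epsilon$.

Sum (11) over $k$, take expectations, and use (7). The three terms contribute at most

$$C\bar\gamma\Gamma_*L,\qquad C\bar\gamma\sum_{|\xi_i|>\epsilon}|\xi_i|\,\Gamma(2|\xi_i|)\le4C\bar\gamma\Gamma_*L,\qquad C\bar\gamma\epsilon,$$

respectively. By (8), for every $\gamma$ with $\bar\gamma\epsilon\le1$, the left side of (9) is at most

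$$C_1\bar\gamma(K+\Gamma_*)L,\tag{12}$$

where $C_1\ge1$ is an absolute constant.

*Step 3: bounding $\Gamma_*$.* Let $\epsilon\le r\le1$. At least one of $1/r$ and $1/(3r)$ lies outside the interval $(4x/3,4x)$; call it $\gamma$. Then

$$|\gamma/2-x|\ge\gamma/4,\qquad \bar\gamma\le1/\epsilon .$$

If $k<\nu_0\wedge\zeta$ and $d_k\le r$, then $F_k^\gamma/v_k\ge e^{-2}$. Apply (12) with $\nu=\nu_0$, and use $|EF_\nu^\gamma-F_0^\gamma|\le1$. This gives

$$\frac{\Gamma(r)}{36e^2r^2}\le1+C_1+\frac{C_1\Gamma_*}{K}.$$

For $r>1$ we have $\Gamma(r)/r^2\le2$. Choosing $K=72e^2C_1$ therefore yields $\Gamma_*\le72e^2(1+C_1)$, and (12) proves (9).

Finally, (10) is the case $\gamma=2x$ of (9) when $\bar\gamma L\le L_0$. Otherwise it follows from $0\le F\le1$. ∎

The next lemma shows that the walk rarely approaches the boundary when little variance remains.

**Lemma A.3.** *Let $0<\delta\le1$ and $x\ge\delta$. Put*

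$$p(u)=P(d_k\le x/2\text{ and }v_k\le u\text{ for some }k).$$

*Then, for $L^{1/3}\le u\le1$,*

$$p(u)\le C_\delta\,u^3\min\{1,(1+|a|)/x\}.$$

*Proof.* Reveal the increments backwards. Let $\tilde S_i$ and $\tilde V_i$ be the sum and the sum of squares of the last $i$ increments. The event in question is that $\tilde S_i\ge x/2$ and $\tilde V_i\le u$ for some $i$.

We first prove $p(u)\le C_\delta u^6$. We may assume $u\le\delta^2/64$. Put

$$\theta=\frac1{x\sqrt u},\qquad \beta=\frac8{\delta^2u},\qquad H_i=e^{\theta\tilde S_i-\beta\tilde V_i}.$$

For $|y|\le L^{1/3}\le u$, we have $|\theta y|\le1/8$ and $\beta y^2\le1/8$. Also $\theta^2\le\beta/8$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ then gives

$$e^{\theta y-\beta y^2}\le1+\theta y-\beta y^2/2 .$$

While $\tilde V_i\le u$, the conditional mean of $H_{i+1}-H_i$ is therefore at most

$$\frac{H_i}{n-i}\Big\{\theta(a-\tilde S_i)-\frac\beta4\Big\}\le\frac{H_i\,\theta(\tilde S_i)_-}{n-i}\le\frac1{n-i}.$$

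Here we used $\theta a\le\theta x\le\beta/4$ and $te^{-t}\le1$. The last bound is at most twice the conditional mean of $\tilde V_{i+1}-\tilde V_i$.

Stop at the first $i$ with $\tilde S_i\ge x/2$ or $\tilde V_i>u$. The stopped value of $H$ has mean at most $3$. On the event in question, it is at least $\exp(u^{-1/2}/2-8/\delta^2)$. Hence $p(u)\le C_\delta u^6$.

Next put $S_i^\circ=\tilde S_i-ia/n$. The process $S_i^\circ/(n-i)$ is a martingale for $i<n$, and $E(S_i^\circ)^2\le1/2$. Doob's inequality gives $E\max_{i\le n/2}(S_i^\circ)^2\le8$. The same bound holds for $i\ge n/2$ by symmetry. Thus

$$p(u)\le p(1)\le C(1+a^2)/x^2 .$$

Now use $p(u)\le\sqrt{p(u)p(1)}$ and $p(1)\le1$. ∎

**Proposition A.4.** *Let $\mathcal D=|P(\zeta\le n)-e^{-2bx}|$.*

*(a) If $0<\delta\le1$ and $x\ge\delta$, then $\mathcal D\le C_\delta L\min\{1+x,1+|a|\}$.*

*(b) For all $b,x\ge0$ with $x-b=a$, we have $\mathcal D\le C(1+|a|)L$.*

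*Proof of (a).* We may assume $L^{1/3}\le\delta/8$. Note that $\mathcal D=|EF_n-F_0|$.

First consider a step with $k<\zeta$ and $d_k>x/2$. Since $|X_{k+1}|\le x/8$, we have $\zeta>k+1$. Let $f(d,v)=e^{-w}$, where $w=2xd/v$. For $i+l\le3$,

$$|\partial_d^i\partial_v^lf|\le Cd^{-i}v^{-l}(1+w)^{i+l}e^{-w}.$$

On the region $d\ge x/4$, $0<v\le1$, we have $1/d\le4/\delta$ and $1/v\le2w/\delta^2$. So these derivatives are bounded there by $C_\delta$, and they tend to zero as $v\downarrow0$. Taylor's formula for $g(y)=f(d_k+y,v_k-y^2)$, together with (8), gives

$$\big|E[F_{k+1}-F_k\mid\mathcal F_k]\big|\le C_\delta E\big[|X_{k+1}|^3\mid\mathcal F_k\big].\tag{13}$$

The same bound holds trivially if $v_k=0$ or $k\ge\zeta$.

We group the other steps into stages. Put $t_0=0$. Let $s_i$ be the first $k\ge t_{i-1}$ with $k<\zeta$ and $d_k\le x/2$. If there is no such $k$, the construction ends. Otherwise:

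- If $v_{s_i}>L^{1/3}$, let $t_i=\min\{k>s_i:v_k\le v_{s_i}/2\}$.
- If $v_{s_i}\le L^{1/3}$, let $t_i=n$.

The steps outside all intervals $[s_i,t_i)$ satisfy (13). They contribute at most $C_\delta L$ to $\mathcal D$.

A stage of the second kind occurs at most once, and with probability at most $p(L^{1/3})$. By Lemma A.3, it contributes at most $C_\delta L$.

For a stage of the first kind, restart at $s_i$ and apply (10):

$$\big|E[F_{t_i}-F_{s_i}\mid\mathcal F_{s_i}]\big|\le C(1+x)L\,v_{s_i}^{-2}.$$

Each interval $(2^{-l-1},2^{-l}]$ contains at most one of the numbers $v_{s_i}$. It contains one with probability at most $p(2^{-l})$. By Lemma A.3, these stages contribute at most

$$C(1+x)L\sum_{l\ge0:\ 2^{-l}>L^{1/3}}4^{\,l+1}p(2^{-l})\le C_\delta(1+x)L\min\Big\{1,\frac{1+|a|}x\Big\}.$$

Since $x\ge\delta$, this proves (a).

*Proof of (b).* Let $\mathcal K_n$ be the supremum of $\mathcal D/\{(1+|a|)L\}$ over all problems with at most $n$ increments. Then $\mathcal K_n\le\sqrt n<\infty$.

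Let $\delta\le L_0$ be a constant to be fixed below. If $\max(b,x)\ge\delta$, the ratio is at most $C_\delta$, by (a) and reversal. If $L\ge\delta$, it is at most $1/\delta$. It remains to treat the case $b,x,L<\delta$.

Put $\nu=\min\{k:v_k\le1/2\text{ or }d_k>1\}$. Apply (9) with $\gamma=1$. Since $1/2-x\ge1/4$,

$$E(1-F_\nu^1)+\frac14E\sum_{k<\nu\wedge\zeta}\frac{F_k^1}{(n-k)v_k}\le1-e^{-b}+CL\le C\delta .\tag{14}$$

On $\{\nu<\zeta,\ d_\nu>1\}$, we have $1-F_\nu^1\ge1-e^{-1}$. On $\{\nu<\zeta,\ v_\nu\le1/2\}$, we have $\sum_{k<\nu\wedge\zeta}X_{k+1}^2\ge1/2$. Moreover,

$$E\sum_{k<\nu\wedge\zeta}X_{k+1}^2=E\sum_{k<\nu\wedge\zeta}\frac{v_k}{n-k}\le e^2E\sum_{k<\nu\wedge\zeta}\frac{F_k^1}{(n-k)v_k}.$$

So (14) implies $P(\nu<\zeta)\le C\delta$.

On $\{\nu<\zeta\}$, we have $v_\nu\ge1/4$ and $0\le d_\nu\le3/2$. The restarted problem has third-moment sum at most $8L$, and its total sum is at most $3$ in absolute value. Hence

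$$|P(\zeta\le n\mid\mathcal F_\nu)-F_\nu|\le32\,\mathcal K_nL\,\mathbf 1\{\nu<\zeta\}.$$

Together with (10), this gives

$$\mathcal D\le C_2L+C_2\,\delta\,\mathcal K_nL,$$

where $C_2$ does not depend on $\delta$. Fix $\delta=\min\{L_0,1/(2C_2)\}$. Then

$$\mathcal K_n\le\max\{C_\delta,\ 1/\delta,\ C_2+\mathcal K_n/2\},$$

so $\mathcal K_n$ is bounded by an absolute constant. ∎

## Appendix B. Proofs of the main results

We first need a normal approximation for $a$. For i.i.d. rewards, put

$$g_i=\frac{R_i-\mu}{\sigma\sqrt n},\qquad W=\sum_ig_i,\qquad V=\frac{\hat\sigma^2}{\sigma^2}=\frac n{n-1}\Big(\sum_ig_i^2-\frac{W^2}n\Big).$$

When $V>0$,

$$a/\kappa=\chi\cdot(W+h),\qquad \chi=1-q+qV^{-1/2},$$

where $q=1/\kappa$ for the fixed weight and $q=1$ for the threshold weight.

All the i.i.d. bounds below are trivial unless $\ell_3$ is smaller than an absolute constant, so we assume this. Put

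$$u_i=(g_i^2\wedge1)-E(g_i^2\wedge1),\qquad D=\sum_iu_i .$$

Then $|u_i|\le1$, and

$$\sum_iEu_i^2\le\ell_3,\qquad \sum_iE|g_iu_i|\le2\ell_3,\qquad \sum_iEg_i^2u_i^2\le2\ell_3 .$$

Expanding the sums shows that $ED^2$, $ED^4$ and $EW^2D^2$ are at most $C\ell_3$. By Cauchy–Schwarz, so are $E|D|^3$ and $E|W|D^2$.

Define

$$\Omega_0=\{\max_i|g_i|\le1,\ W^2\le n\ell_3,\ |D|\le1/4\}.$$

Markov's inequality and $\ell_3\ge n^{-1/2}$ give $P(\Omega_0^c)\le18\ell_3$. On $\Omega_0$ we have $V=1+D+O(\ell_3)$, and hence $1/2\le V\le2$.

**Lemma B.1.** *For every real $w$,*

$$|P(a/\kappa\le w)-\Phi(w-h)|\le C\min\{(1+|h|)\ell_4,\ (1+|w|)^3\ell_3\}.$$

*Proof.* For the first bound, assume $\ell_4\le1$. Define $\bar\chi$ like $\chi$, but with $V$ clipped to $[1/2,2]$. It is a bounded Lipschitz function of $V$, and it equals $\chi$ on $\Omega_0$. Since $E(V-1)^2\le2\ell_4^2$, we have $\|\bar\chi-1\|_2\le C\ell_4$.

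Apply (1) with $\Delta=(W+h)(\bar\chi-1)$. A subscript $i$ on $W$, $V$, $\bar\chi$ or $\Delta$ means that $g_i$ has been replaced by zero. Since $EW^4\le4$,

$$E|W\Delta|\le C(1+|h|)\ell_4 .$$

Also $|V-V_i|\le4g_i^2+4|g_iW_i|/n$, and

$$|\Delta-\Delta_i|\le|g_i||\bar\chi-1|+C|W_i+h||V-V_i| .$$

Therefore

$$\sum_iE|g_i(\Delta-\Delta_i)|\le\Big\|\sum_ig_i^2\Big\|_2\|\bar\chi-1\|_2+C(1+|h|)\Big(\ell_3+\frac1n\Big)\le C(1+|h|)\ell_4 .$$

This proves the first bound.

For the second bound we linearize the square root, as in Shao [17]. We may assume that $(1+|w|)^3\ell_3$ is small. On $\Omega_0$,

$$1/\chi=1+qD/2+O(D^2+\ell_3).$$

Put $g_i'=g_i-wqu_i/2$ and $W'=\sum g_i'$. On $\Omega_0$, the event $\{a/\kappa\le w\}$ lies between the two events

$$\{W'+\Delta\le w-h\},\qquad \Delta=\pm C|w|(D^2+\ell_3).$$

The moment bounds above give

$$\operatorname{Var}W'=1+O((1+|w|)^2\ell_3),\qquad \sum_iE|g_i'|^3\le C(1+|w|)^3\ell_3,\qquad E|W'\Delta|\le C(1+|w|)^2\ell_3 .$$

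Define $\Delta_i$ by replacing $D$ with $D_i=D-u_i$. Since $|D^2-D_i^2|\le|u_i|(2|D_i|+1)$,

$$\sum_iE|g_i'(\Delta-\Delta_i)|\le C(1+|w|)^2\ell_3 .$$

Apply (1) after dividing by $s=(\operatorname{Var}W')^{1/2}$, and use $\sup_t|\Phi(t/s)-\Phi(t)|\le C|s-1|$. ∎

**Proof of Theorem 4.1.** If $x<a$, then (4) gives $|T|\ge a>x$, and both probabilities equal one. So let $x\ge a$.

Since $\sum y_i^2=(n-1)/n$, we have $\hat L\ge1/(3\sqrt n)$ and

$$v:=\sum_i\xi_i^2=1+\frac{a^2-1}n\ge\frac12,\qquad \sum_i|\xi_i|^3\le4\hat L+\frac{4|a|^3}{n^2}.$$

(i) If $|a|>\sqrt n$, the bound is trivial. Otherwise $v\le2$ and $\sum|\xi_i|^3\le16\hat L$. Apply Lemma A.1 and Proposition A.4(b) to the numbers $\xi_i/\sqrt v$ at level $x/\sqrt v$. With $w=2x(x-a)$, this gives

$$|P_*(|T|>x)-e^{-w/v}|\le C(1+|a|)\hat L .$$

Finally, $|e^{-w/v}-e^{-w}|\le C|v-1|\le C(1+|a|)/\sqrt n$.

(ii) Now $|a|\le\max(M,x)\sqrt n$, so $v\le C_{x,M}$ and $\sum|\xi_i|^3\le C_{x,M}\hat L$. The level $x/\sqrt v$ is bounded above and below in terms of $x$ and $M$. Lemma A.1 and Proposition A.4(a) therefore give

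$$|P_*(|T|>x)-e^{-w/v}|\le C_{x,M}\hat L .$$

Since $1+a^2\le C_x(1+w)^2$,

$$|e^{-w/v}-e^{-w}|\le C_{x,M}\frac{|v-1|}{(1+w)^2}\le\frac{C_{x,M}}n.\qquad∎$$

**Proof of Theorem 4.2.** We use the following fact repeatedly. The expectations of a monotone $[0,1]$-valued function under two laws differ by at most the Kolmogorov distance between those laws.

(i) Given the data, the variables $|T^{(i)}|$ are i.i.d. Replace them one at a time by $Q(a,\mathcal E_i)$. By Theorem 4.1(i), each replacement changes the conditional expectation of $\Psi$ by at most $C\min\{1,(1+|a|)\hat L\}$. The resulting function

$$r(t)=E\Psi(Q(t,\mathcal E_1),\dots,Q(t,\mathcal E_B))$$

is nondecreasing in $t$. Hence $|Er(a)-Er(A)|\le d_K(a,A)$. This proves (6).

Note that $y_i=(g_i-W/n)/\sqrt V$. On $\Omega_0$, it follows that

$$\hat L\le C\sum_i|g_i|^3\mathbf 1\{|g_i|\le1\},\qquad |a|\le2\kappa(|W|+|h|).$$

When $|g_i|\le1$, we have $|W|\le1+|W-g_i|$, and $W-g_i$ is independent of $g_i$. Thus

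$$E\min\{1,(1+|a|)\hat L\}\le C\kappa(1+|h|)\ell_3 .$$

Lemma B.1 gives $d_K(a,A)\le C(1+|h|)\ell_4$. If $\mu=0$ and the threshold weight is used, then $a=\kappa Z$, and the Bentkus–Götze bound gives $d_K(a,A)\le C\ell_3$. Substituting into (6) proves (i).

(ii) On $\Omega_0$ we have $|W|\le\sqrt n$, so $a\ge-2(1+M)^2\sqrt n$. Also $E[\hat L;\Omega_0]\le C\ell_3$. Theorem 4.1(ii) now gives

$$|P(|T|>x)-E\psi_x(a)|\le C_{x,M}\ell_3 .$$

The function $\psi_x$ is the distribution function of $J=x-\mathcal E/(2x)$. Take $J$ independent of $a$ and $A$. Since $J$ has a density, $E\psi_x(a)=P(a>J)$ and $G_{h,\tau}(x)=P(A>J)$. Condition on $J$ and apply the second bound of Lemma B.1:

$$|E\psi_x(a)-G_{h,\tau}(x)|\le C\ell_3\,E(1+|J|)^3\le C_x\ell_3 .\qquad∎$$

**Proof of Corollary 4.3.** We start with (ii). Put $y=2\kappa x-x/\kappa$. Differentiating $G_{0,\tau}(x)=E\psi_x(\kappa N)$ gives

$$\partial_\tau G_{0,\tau}(x)=2x\,e^{2(\kappa^2-1)x^2}\{2\kappa x\,\Phi(-y)-\phi(y)\}.\tag{15}$$

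For $x\ge1$,

$$2\kappa xy-y^2=x^2(2-\kappa^{-2})\ge1 .$$

Mills' inequality $\Phi(-y)>y\phi(y)/(1+y^2)$ then shows that (15) is positive. Since $G_{0,0}(x)=2\Phi(-x)$, part (ii) follows.

(i) For the upper bound we may assume $\tau\le1$ and $|h|\le\sqrt n$. By (5), the right side of (2) equals

$$E\big[\psi_x(\omega_n+\sigma_0N)^{1/\sigma_0^2}\big].$$

Removing the power $1/\sigma_0^2$ changes this by at most $\sigma_0^2-1=h^2/n$. Replacing $\sigma_0N$ by $\kappa N$ changes it by at most $C(\tau+h^2/n)$, because $\psi_x$ is monotone. The result is $G_{h,\tau}(x)$. Now use $h^2/n\le|h|\ell_4$ and Theorem 4.2(i).

For the lower bound, take $\mu=0$ and $x=1$. The derivative (15) is continuous and positive for $0\le\tau\le1$. Hence $G_{0,\tau}(1)-2\Phi(-1)\ge c_0\tau$ on that range. Apply Theorem 4.2(ii).

(iii) The approximation is Theorem 4.2(i) with $\Psi=\Psi_B$. With $r$ as in that proof,

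$$\Pi_B(h)=E\,r(\kappa(h+N)).$$

So $\Pi_B$ is the power function of a randomized test based on the single observation $h+N$.

Let $t<z_{1-\alpha/2}$. The variables $Q(t,\mathcal E_i)$ all lie above $z_{1-\alpha/2}$ with positive probability, and all lie below it with positive probability. The test rejects in the first case and accepts in the second, so $0<r(t)<1$.

By the Neyman–Pearson lemma, the most powerful test of $0$ against $h>0$ at size $\Pi_B(0)$ is almost everywhere unique. It is the nonrandomized one-sided $z$-test. The inequality is therefore strict. ∎
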